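\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate,1]{label=(\alph*),leftmargin=2.2em,itemsep=0.3em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{The Price of Stagewise Tuning in Recursive Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Backward Q-learning is usually tuned one stage at a time, although each fitting decision alters the responses on which earlier models are compared. We determine what this practice costs. Suppose that a narrow model is correct at all but $k$ unknown stages out of $K$, and that comparison feedback has spectral radius $r$. In a Gaussian recursion for the standardised coefficients, every stagewise rule has worst-stage risk exponential in $K$ if $r^k>2$. Stagewise soft thresholding has bounded first-stage risk if $r^k<2$, and a comparison of completed fits has bounded risk for every $r$. With one added regressor, we find the minimax first-stage risk of monotone stagewise rules up to constants, for arbitrary feedback coefficients. Hard selection by an information criterion has exponential risk as soon as $r>1$. The threshold arises because the error that a stagewise rule can remove at most doubles every $k$ stages. The lower bounds hold in finite samples in an explicit sequential multiple assignment randomised trial, where stagewise tuning slows the rate of convergence and inflates first-stage treatment regret.
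\end{abstract}

\section{Introduction}\label{sec:intro}
Q-learning analyses a sequential multiple assignment randomised trial (SMART) by fitting one regression per stage, starting from the last \cite{MurphyDesign,MurphyQ}. The model for each regression is commonly chosen when the backward pass reaches it, using an information criterion, a penalty or cross-validation. Kojima \cite{Kojima} showed that such a choice perturbs the model-comparison statistic at the preceding stage, called this effect comparison feedback, and proposed assessing whole backward fits at a common target. That analysis holds the number of stages fixed, and its numerical risk differences are small and of either sign. It leaves open whether comparing whole fits is ever necessary. A sufficiently well-designed stagewise criterion might do just as well.

Several literatures bear on this question. Penalties and information criteria for dynamic treatment regimes are developed in \cite{Song,Wallace,Bian}. Fitted value iteration with a given function class can amplify errors exponentially \cite{TVR,Dann}, and some offline problems are exponentially hard for every algorithm \cite{WFK}. Model-selection methods for offline reinforcement learning compare candidate value functions or nested classes, with guarantees that depend on coverage or conditioning \cite{XieJiang,Lee,PBV}. Our recursion is also related to filtering with outliers, where saturated updates are classical \cite{Masreliez} and adversarial corruption has been studied \cite{Fawzi,Chen}. To our knowledge, these works do not determine the best risk attainable by stagewise tuning, or separate it from the risk attainable by other means.

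We do both. Our main result is a sharp threshold. With $k$ stages at which the narrow model fails and feedback of spectral radius $r$, exponential risk is unavoidable for stagewise rules exactly when $r^k>2$. The lower bound allows arbitrary measurable and randomised rules, in any fixed dimension. For monotone rules and one added regressor, we obtain the minimax risk up to constants. The underlying estimation problem is easy, since a comparison of completed fits has risk bounded in the horizon. That comparison adapts the method of Goldenshluger and Lepski \cite{GL}, and its risk has the order suggested by the theory of linear functionals on unions of convex sets \cite{CaiLow}. The new part is the theory of stagewise rules and the resulting separation.

Section~\ref{sec:mechanism} describes what a stagewise rule can and cannot correct. Section~\ref{sec:complete} gives the comparison of completed fits. Section~\ref{sec:price} states the minimax results, and Section~\ref{sec:smart} carries them over to a trial. Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material that follows it.

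\section{Why stagewise criteria cannot remove inherited error}\label{sec:mechanism}
A rule that shrinks a spurious coefficient must also shrink a real coefficient of the same size. The resulting error is passed upstream, where it looks like signal. This section turns that observation into an inequality and gives a rule that attains it.

\subsection{The Gaussian recursion and the prediction target}
At stage $s=1,\ldots,K$, a narrow regression model is compared with a wide model having $d$ added regressors. Let $\theta_s\in\R^d$ be the standardised added-block coefficient of the optimal Q-function. The narrow model is correct at stage $s$ when $\theta_s=0$. With $\theta_{K+1}=0$ and known feedback matrices $C_s$, we observe
\begin{equation}\label{eq:model}
 w_s=\theta_s-C_s\theta_{s+1}+z_s,\qquad z_1,\ldots,z_K\ \text{independent }N_d(0,I_d).
\end{equation}
A \emph{stagewise rule} consists of measurable maps $g_s:\R^d\to\R^d$. Starting from $\widehat\theta_{K+1}=0$, it computes
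\begin{equation}\label{eq:rule}
 x_s=w_s+C_s\widehat\theta_{s+1},\qquad \widehat\theta_s=g_s(x_s).
\end{equation}
Here $x_s$ is the wide-model coefficient fitted to the generated response. The narrow fit is $g_s(x)=0$ and the wide fit is $g_s(x)=x$. Writing $e_s=\widehat\theta_s-\theta_s$ and $h_s(x)=g_s(x)-x$, we have
\begin{equation}\label{eq:error}
 x_s=\theta_s+C_se_{s+1}+z_s,\qquad e_s=C_se_{s+1}+z_s+h_s(x_s).
\end{equation}

For $K=2$, these are the Gaussian shift model and recursive maps of \cite{Kojima}. The target there also has a component in the narrow span, which only adds to the loss. For larger $K$, we let feedback act between the added blocks of consecutive stages, as it does in the trial of Section~\ref{sec:smart}.

For $1\le k\le K$, let $\Theta_k$ be the set of $\theta=(\theta_1,\ldots,\theta_K)$ with at most $k$ nonzero blocks. The maps $g_s$ may differ between stages and may be designed with knowledge of $K$, $k$ and all the $C_s$. The only restriction is that $g_s$ sees the data through $x_s$.

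When $d=1$, we call a rule \emph{monotone} if every $g_s$ is nondecreasing. This includes Akaike weighting, all posterior means, and all penalised least-squares estimates, whether or not the penalty is convex. A \emph{threshold rule} has $g_s(x)=x1\{|x|>\tau_s\}$ with $\tau_s\in[0,\infty]$. Selection by AIC, BIC or a preliminary test is of this form. Throughout, $\bar\Phi$ is the standard normal tail function and $M$ is a positive finite constant that may change between occurrences and never depends on $K$ or the sample size.

\subsection{How fast the capacity to correct can grow}\label{sec:doubling}
Let $d=1$ and $C_s=\chi_s\ne0$. Put $\sigma_1=1$ and $\sigma_s=|\chi_1\cdots\chi_{s-1}|$. Multiplying every stage-$s$ quantity by $\chi_1\cdots\chi_{s-1}$ leaves stage 1 unchanged and preserves both classes of rules. In these \emph{target units}, \eqref{eq:error} becomes
\begin{equation}\label{eq:target-units}
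 x_s=\theta_s+e_{s+1}+\xi_s,\qquad e_s=e_{s+1}+\xi_s+h_s(x_s),\qquad \xi_s\sim N(0,\sigma_s^2).
\end{equation}
In target units, define
\[
 \beta_s=\tfrac12(\sup h_s-\inf h_s),\qquad B_t=\sum_{s=1}^t\beta_s,
\]
with $B_t=0$ for $t\le0$. Thus $B_t$ measures how much error the first $t$ stages can remove.

\begin{proposition}\label{prop:doubling}
Consider a monotone rule and fix $1\le t\le K$ and $a,\Delta\ge0$. Suppose that $B_{t-k}<\infty$ and that $\Prob_\theta(|e_1|>\Delta)<2^{-k-1}\bar\Phi(a)$ for every $\theta\in\Theta_k$. Then
\begin{equation}\label{eq:doubling}
 B_t+a\sigma_t\le 2B_{t-k}+\Delta .
\end{equation}
\end{proposition}

The proof is in Supplementary Section S1.

Real effects at stages $t-k+1,\ldots,t$ can convert the whole capacity of those stages into error. Only the stages upstream of them are then available to remove it. Capacity can therefore at most double every $k$ stages, whereas under constant feedback $\chi$ the noise to be removed grows by the factor $|\chi|^k$.

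\subsection{A rule that uses the available capacity}
Return to general $d$ and the units of \eqref{eq:model}. Let $|\cdot|$ be any norm on $\R^d$, let $c_s>0$ bound the corresponding operator norm of $C_s$, and put $\sigma_s=c_1\cdots c_{s-1}$. Given noise allowances $\lambda_1,\ldots,\lambda_K\ge0$, define
\begin{equation}\label{eq:soft}
 b_s=\sum_{u=s}^K\lambda_u\min\{1,2^{2-(u-s)/k}\},\qquad
 g_s(x)=\Big(1-\frac{b_s}{\sigma_s|x|}\Big)_+x,
\end{equation}
with $g_s(0)=0$. This rule averages the narrow and wide fits. Its threshold is a discounted sum of the allowances for the current and all later stages.

\begin{proposition}\label{prop:soft}
For the rule \eqref{eq:soft}, every $\theta\in\Theta_k$, every $t$ and every realisation of the noise,
\[
 \sigma_t|e_t|\le 8k\sum_{u=t}^K2^{-(u-t+1)/k}\lambda_u+\sum_{u=t}^K(\sigma_u|z_u|-\lambda_u)_+ .
\]
\end{proposition}

The proof is in Supplementary Section S2.

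\section{Feedback-aware comparison of completed fits}\label{sec:complete}
The next procedure is not stagewise, and it applies to any implementation of Q-learning. Fix a target stage, its optimal Q-function $Q^*$ and a norm. For $S\subseteq\{1,\ldots,K\}$, let $\widehat Q^S$ be the target-stage estimate from the backward pass that uses the wide model on $S$ and the narrow model elsewhere. In \eqref{eq:model}, read $\widehat\theta_t^S$ for $\widehat Q^S$ and $\theta_t$ for $Q^*$.

\medskip
\noindent\textbf{Algorithm 1. Comparison with enlarged specifications.}
\begin{enumerate}
\item Fix a family $\cS$ of sets of stages and a nonnegative, nondecreasing penalty $\pen(\cdot)$.
\item For each $S\in\cS$, compute
\[
 D(S)=\max_{S'\in\cS}\big\{\|\widehat Q^{S\cup S'}-\widehat Q^S\|-\pen(|S|\vee|S'|)\big\}_+ .
\]
\item Return $\widehat Q^{\widehat S}$, where $\widehat S$ minimises $D(S)+\pen(|S|)$ over $\cS$.
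\end{enumerate}
The \emph{basic version} takes $\cS=\{S:|S|\le k\}$ and $\pen=0$. It needs at most $(K+1)^{2k}$ backward passes.

\begin{proposition}\label{prop:compare}
For every $S^*\in\cS$ and every dataset,
\[
 \|\widehat Q^{\widehat S}-Q^*\|\le3\pen(|S^*|)+4\,\Xi,
\]
where $\Xi=\max_{S\in\cS}\{\|\widehat Q^{S\cup S^*}-Q^*\|-\tfrac12\pen(|S|\vee|S^*|)\}_+$.
\end{proposition}

The proof, an argument of the type in \cite{GL}, is in Supplementary Section S3.

If $S^*$ is the set of stages that need the wide model, every fit appearing in $\Xi$ is correctly specified. In the basic version each has at most $2k$ wide stages, which limits how far an error can be amplified.

\section{The price of stagewise tuning}\label{sec:price}
We first give sharp risks for one added regressor. We then show that the threshold found there depends neither on monotonicity nor on the dimension.

\subsection{Minimax risks for one added regressor}
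In the setting of Section~\ref{sec:doubling}, write $R(\widehat\theta_1)=\sup_{\theta\in\Theta_k}\E_\theta(\widehat\theta_1-\theta_1)^2$. Let $R^{\rm all}$, $R^{\rm mon}$ and $R^{\rm thr}$ be its infima over all estimators, monotone rules and threshold rules. Define
\[
 v_k^2=\sum_{s=1}^{2k\wedge K}\sigma_s^2,\qquad
 \Psi_k=\sum_{s=1}^K\sqrt s\;2^{-s/k}\sigma_s .
\]

\begin{theorem}\label{thm:scalar}
Let $1\le k\le K$ and let $\chi_1,\ldots,\chi_{K-1}$ be arbitrary nonzero numbers.
\begin{enumerate}
\item We have $v_k^2/7\le R^{\rm all}\le64v_k^2$, and the basic version of Algorithm 1 satisfies the upper bound. A version that does not use $k$ has $R\le Mv_k^2\log(2^kv_k^2)$ for all $k$ simultaneously, with $M$ universal.
\item For a constant $M$ depending only on $k$,
\[
 \Psi_k^2/M\le R^{\rm mon}\le(18k)^2\,\Psi_k^2 .
\]
The rule \eqref{eq:soft} with $c_s=|\chi_s|$ and $\lambda_u=2\sqrt u\,\sigma_u$ satisfies the upper bound.
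\item If $|\chi_s|=\chi>1$ for all $s$, then $\chi^{2K}/M\le R^{\rm thr}\le M\chi^{2K}$, where $M$ depends only on $\chi$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section S4.

Table~\ref{tab:rates} evaluates these risks under constant feedback. Stagewise hard selection has the same order of worst-case risk as using the wide model everywhere, even when $k=1$. Averaging postpones exponential growth from $\chi=1$ to $\chi^k=2$. Beyond that point, no choice of weights or penalties in the class prevents it.

\begin{table}[htbp]
\centering
\caption{Order of the minimax first-stage risk as $K\to\infty$, for fixed $k$ and $\chi>1$}
\label{tab:rates}
\begin{tabular}{@{}lccc@{}}
\toprule
Procedures & $\chi^k<2$ & $\chi^k=2$ & $\chi^k>2$\\
\midrule
Threshold rules & $\chi^{2K}$ & $\chi^{2K}$ & $\chi^{2K}$\\
Monotone stagewise rules & $1$ & $K^3$ & $K(\chi^2\,4^{-1/k})^K$\\
All estimators & $1$ & $1$ & $1$\\
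\bottomrule
\end{tabular}
\end{table}

\subsection{The threshold for arbitrary stagewise rules}
Now let $d\ge1$ and $C_s=C$, where $C$ has spectral radius $r$. We also allow randomised rules $\widehat\theta_s=g_s(x_s,U_s)$, where the $U_s$ are independent of one another and of the noise. Since Q-learning returns a fit at every stage, we measure the worst of them. For $q\ge2$ and the Euclidean norm, set
\[
 L_{K,q}=\inf_{g_1,\ldots,g_K}\ \max_{t\le K}\ \sup_{\theta\in\Theta_k}\big(\E_\theta\|e_t\|^q\big)^{1/q},
 \qquad
 \kappa_q=\frac{d+4k(d+1)(1+d/q)}{q}.
\]

\begin{theorem}\label{thm:general}
Fix $C$, $k$ and $q\ge2$.
\begin{enumerate}
\item If $r^k<2$, a rule of the form \eqref{eq:soft} has $(\E_\theta\|e_t\|^q)^{1/q}\le M\sqrt t$ for all $t\le K$ and $\theta\in\Theta_k$.
\item If $r^k\ge2$, then
\[
 \big(r2^{-1/k}\big)^{1/(1+\kappa_q)}\le\liminf_{K\to\infty}L_{K,q}^{1/K}
 \le\limsup_{K\to\infty}L_{K,q}^{1/K}\le r2^{-1/k}.
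\]
\item For every $r$, the basic version of Algorithm 1 with target $t$ has $(\E_\theta\|e_t\|^q)^{1/q}\le M$ for all $t\le K$ and $\theta\in\Theta_k$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section S5.

Taking $q=2$, the best stagewise rule has mean squared error exponential in $K$ if and only if $r^k>2$. The two growth rates in (b) meet as $q\to\infty$. A non-monotone rule might try to pass information upstream in the fine structure of its output. The theorem shows that this cannot move the threshold.

\section{The separation in an explicit trial}\label{sec:smart}
Feedback larger than one arises because the continuation value uses the optimal treatment, which only some participants receive. We now exhibit this in a SMART, with treatment maximisation retained and all regression coefficients estimated.

\subsection{Design and working models}
There is a baseline covariate $X\in\{-1,1\}$, and there are $m\ge2$ treatments at each stage. Blocked randomisation gives each of the $2m^K$ values of $(X,A_1,\ldots,A_K)$ to the same number of the $n$ participants. Let $I_s=1\{A_1=\cdots=A_s=1\}$, and let the optimal Q-functions and rewards be
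\[
 Q_s^*=\mu_s(A_s)+\gamma_sXI_s,\qquad Y_s=Q_s^*-V_{s+1}^*+\varepsilon_s .
\]
Here $V_{s+1}^*$ is the maximum of $Q_{s+1}^*$ over $A_{s+1}$, $V_{K+1}^*=0$, and all errors are independent $N(0,1)$. The main effects $\mu_s$ are arbitrary, so ties between treatments are allowed. At most $k$ of the $\gamma_s$ are nonzero. Suprema below are over all such trials.

The narrow model contains the main effects of $A_s$, and the wide model adds $XI_s$. Both are fitted by least squares to $Y_s+\widehat V_{s+1}$. The added regressor is orthogonal to the narrow ones and has sum of squares $n_s=nm^{-s}$. Let $x_s$ be $\sqrt{n_s}$ times its fitted coefficient, and let $U_s$ be the residual vector of the wide fit.

A stagewise rule keeps the fitted main effects and sets $\sqrt{n_s}\,\widehat\gamma_s=g_s(x_s,U_s)$. This covers any criterion based on the residuals from the narrow fit, including information criteria with estimated variance and cross-validation with fixed folds. Monotone and threshold rules use $x_s$ alone.

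\subsection{Prediction risk and treatment regret}
Let $\cR_{t,n}=\E\|\widehat Q_t-Q_t^*\|_t^2$, where $\|\cdot\|_t$ is the $L_2$ norm under the uniform law of $(X,A_1,\ldots,A_t)$. Let $\widehat d_1$ maximise $\widehat Q_1$. For a new participant, the first-stage regret is $\Reg_n=\E\{V_1^*(X)-Q_1^*(X,\widehat d_1(X))\}$.

\begin{theorem}\label{thm:trial}
The following hold for all $K\ge k$ and all multiples $n$ of $2m^K$, with $M$ depending only on $m$ and $k$.
\begin{enumerate}
\item The basic version of Algorithm 1, applied with the norm $\|\cdot\|_t$ at target $t$, has
\[
 \sup n\cR_{t,n}\le MK^2\quad(1\le t\le K),\qquad \sup\sqrt n\Reg_n\le MK .
\]
\item Every threshold rule has $\sup n\cR_{1,n}\ge m^K/M$ and $\sup\sqrt n\Reg_n\ge m^{K/2}/M$.
\item Every monotone rule has
\[
 \sup n\cR_{1,n}\ge K(m4^{-1/k})^K/M,\qquad \sup\sqrt n\Reg_n\ge(m4^{-1/k})^{K/2}/M .
\]
\item If $m^k>4$, every stagewise rule has $\max_t\sup n\cR_{t,n}\ge e^{K/M}/M$.
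\end{enumerate}
\end{theorem}

The proof is in Supplementary Section S6.

The condition $m^k>4$ is met with two treatments and three misspecified stages, with three treatments and two stages, or with five treatments and a single stage. For example, take $m=3$, $k=2$ and $n=2\cdot3^K$. Algorithm 1 then has first-stage risk $O(n^{-1}\log^2n)$. The worst-case risk of every monotone rule is at least of order $n^{-\log2/\log3}\log n$, where $\log2/\log3\approx0.63$. That of every threshold rule does not tend to zero.

\section{Discussion}\label{sec:discussion}
Comparison feedback can make stagewise tuning exponentially worse than tuning completed fits, and the boundary is $r^k=2$. Below it, thresholds chosen in advance from the feedback coefficients keep the first-stage risk bounded. Above it, the criterion has to use more than the statistic of the current stage.

The difficulty lies in the criterion rather than in the backward order. In the setting of Theorem~\ref{thm:general}, let $\widetilde\theta_s$ be the output of the basic algorithm for target $s$, which depends only on $w_s,\ldots,w_{s+2k-1}$. Consider a single backward pass that selects whichever of $0$ and $x_s$ is closer to $\widetilde\theta_s$. The triangle inequality gives
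\[
 \|e_s\|\le2\|\widetilde\theta_s-\theta_s\|+1\{\theta_s\ne0\}\|Ce_{s+1}+z_s\| .
\]
At most $k$ indicators are nonzero, so even this hard selector has risk bounded in $K$.

Our results have limits. They concern worst cases over unrestricted effect sizes, although Section S6 shows that for a fixed rule the lower bounds are approached along local alternatives. The constant in Theorem~\ref{thm:scalar}(b) is not sharp in $k$. For non-monotone rules, we determine the threshold but not the exact growth rate of the mean squared error. Finally, the exponential weighting of \cite{Kojima} is not a stagewise rule, and we have not analysed its risk at long horizons.

\section*{Supplementary Material}

\subsection*{S1. Proof of Proposition~\ref{prop:doubling}}
Put $s_0=\max(1,t-k+1)$, so that $B_{s_0-1}=B_{t-k}$. We take $\theta_s=0$ outside $[s_0,t]$. The law of $e_{t+1}$ does not depend on $\theta_{s_0},\ldots,\theta_t$; let $\nu$ be a median of it. Choose arbitrary real numbers $y_{s_0},\ldots,y_t$, and define downwards
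\[
 \ell_{t+1}=\nu+a\sigma_t,\qquad \theta_s=y_s-\ell_{s+1},\qquad \ell_s=\ell_{s+1}+h_s(y_s)\qquad(s_0\le s\le t).
\]
Then $\theta\in\Theta_k$. By independence, the event
\[
 e_{t+1}\ge\nu,\qquad \xi_t\ge a\sigma_t,\qquad \xi_s\ge0\ \ (s_0\le s<t),\qquad \sum_{s<s_0}\xi_s\ge0
\]
has probability at least $2^{-k-1}\bar\Phi(a)$. On this event $x_t\ge y_t$, so monotonicity gives $e_t\ge g_t(y_t)-\theta_t=\ell_t$. The same step gives $x_s\ge y_s$ and $e_s\ge\ell_s$ down to $s=s_0$. By \eqref{eq:target-units}, $e_1\ge\ell_{s_0}+\sum_{s<s_0}\inf h_s$. The hypothesis therefore forces
\[
 \nu+a\sigma_t+\sum_{s=s_0}^th_s(y_s)+\sum_{s<s_0}\inf h_s\le\Delta .
\]
The mirror-image construction, with arbitrary points $y_s'$, gives
\[
 \nu-a\sigma_t+\sum_{s=s_0}^th_s(y_s')+\sum_{s<s_0}\sup h_s\ge-\Delta .
\]
Subtract, divide by two, and take the supremum over all $y_s,y_s'$. The result is $a\sigma_t+(B_t-B_{t-k})-B_{t-k}\le\Delta$. \qed

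\subsection*{S2. Proof of Proposition~\ref{prop:soft}}
Put $E_s=\sigma_s|e_s|$. Let $\varsigma_s=1$ if $\theta_s\ne0$ and $\varsigma_s=-1$ otherwise. If $\theta_s=0$, then $E_s=(\sigma_s|x_s|-b_s)_+$. If $\theta_s\ne0$, use \eqref{eq:error} and $\sigma_s|h_s|\le b_s$. In both cases
\[
 E_s\le(E_{s+1}+\sigma_s|z_s|+\varsigma_sb_s)_+ .
\]
This is Lindley's recursion \cite{Lindley}. As $E_{K+1}=0$, it gives
\[
 E_t\le\max_{t-1\le T\le K}\sum_{s=t}^T(\lambda_s+\varsigma_sb_s)+\sum_{u=t}^K(\sigma_u|z_u|-\lambda_u)_+ .
\]
The first sum is linear in $(\lambda_u)$, and we bound each coefficient. Fix $u\ge t$ and $T\ge t$. Put $T'=T\wedge u$ and $\omega_s=\min\{1,2^{2-(u-s)/k}\}$ for all integers $s\le u$, including $s\le0$. The coefficient of $\lambda_u$ is $1\{T'=u\}+\sum_{s=t}^{T'}\varsigma_s\omega_s$.

Let $W=\sum_{s=T'-k+1}^{T'}\omega_s$. Since $\omega_s$ is nondecreasing and at most $k$ signs are positive,
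\[
 \sum_{s=t}^{T'}\varsigma_s\omega_s\le2W-\sum_{s\le T'}\omega_s+\sum_{s<t}\omega_s .
\]
Because $\omega_{s-k}\ge\omega_s/2$, we have $\sum_{s\le T'}\omega_s\ge2W$. If $T'=u$, the last $2k+1$ weights equal one, so $\sum_{s\le T'}\omega_s\ge2k+1=2W+1$. The coefficient is therefore at most
\[
 \sum_{s<t}\omega_s\le\frac{4\cdot2^{-(u-t+1)/k}}{1-2^{-1/k}}\le8k\,2^{-(u-t+1)/k},
\]
where we used $1-2^{-1/k}\ge1/(2k)$. \qed

\subsection*{S3. Proof of Proposition~\ref{prop:compare}}
Write $p^*=\pen(|S^*|)$ and $\widehat p=\pen(|\widehat S|)$. The triangle inequality through $Q^*$ and the monotonicity of the penalty give $D(S^*)\le2\Xi$. Hence $D(\widehat S)+\widehat p\le2\Xi+p^*$. Passing through $\widehat Q^{\widehat S\cup S^*}$,
\[
 \|\widehat Q^{\widehat S}-Q^*\|\le D(\widehat S)+\tfrac32(\widehat p\vee p^*)+\Xi
 \le\tfrac32(2\Xi+p^*)+\tfrac32p^*+\Xi=3p^*+4\Xi. \qed
\]

\subsection*{S4. Proof of Theorem~\ref{thm:scalar}}
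We work in target units.

\paragraph{Part (a).}
Let $S^*=\{s:\theta_s\ne0\}$ and $S\supseteq S^*$. If $j$ is the first stage outside $S$, with $j=K+1$ if there is none, then $e_j=0$. Thus $\widehat\theta_1^S-\theta_1=\sum_{s<j}\xi_s$, where $j-1\le|S|$. Put
\[
 N_j=\max_{l\le2j\wedge K}\Big|\sum_{s\le l}\xi_s\Big|,\qquad N_0=0.
\]
For the basic version $\Xi\le N_k$, and Doob's inequality gives $\E N_k^2\le4v_k^2$. Proposition~\ref{prop:compare} yields the bound $64v_k^2$.

For unknown $k$, let $\cS$ contain all sets, and take $\pen(0)=0$ and $\pen(j)=v_j\{8\log(2^jv_j^2)\}^{1/2}$. Then $\Xi\le\max_j\{N_j-\pen(j)/2\}_+$. L\'evy's inequality gives $\Prob(N_j>x)\le2e^{-x^2/(2v_j^2)}$, so for $j\ge1$,
\[
 \E\{N_j-\pen(j)/2\}_+^2\le4v_j^2e^{-\pen(j)^2/(8v_j^2)}=4\cdot2^{-j}.
\]
Hence $\E\Xi^2\le4$ and $R\le\{3\pen(k)+8\}^2$. This proves the claim because $v_k\ge1$.

For the lower bound, set $D_s=v_k^{-1}\sum_{u=s}^{2k\wedge K}\sigma_u^2$, with empty sums equal to zero. The vectors $\theta_s=D_s1\{s\le k\}$ and $\theta_s'=-D_s1\{s>k\}$ lie in $\Theta_k$, and $\theta_1-\theta_1'=v_k$. The means of $w_s$ differ by $\sigma_s^2/v_k$ for $s\le2k\wedge K$ and agree otherwise. The two Gaussian laws are therefore at Mahalanobis distance one, and the minimum of their densities integrates to $2\bar\Phi(1/2)$. The average of the two risks is at least $(v_k^2/4)\,2\bar\Phi(1/2)\ge v_k^2/7$.

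\paragraph{Part (b).}
We have $\E(|z_u|-2\sqrt u)_+^2\le2e^{-2u}$ and $e^{-u}\le2^{-u/k}$. Proposition~\ref{prop:soft} with $t=1$ and Minkowski's inequality give $\sqrt R\le(16k+\sqrt2)\Psi_k\le18k\Psi_k$.

For the lower bound, fix $t_1\in\{1,\ldots,k\}$ and let $t_j=t_1+(j-1)k$ run over the stages not exceeding $K$. Thus $j=\lceil t_j/k\rceil$. Suppose that the probability hypothesis of Proposition~\ref{prop:doubling} holds for pairs $(a_j,\Delta_j)$. By induction each $B_{t_j}$ is finite, and
\[
 2^{-j}B_{t_j}-2^{-(j-1)}B_{t_j-k}\le2^{-j}(\Delta_j-a_j\sigma_{t_j}).
\]
The left sides telescope to a nonnegative number, so
\begin{equation}\label{eq:telescope}
 \sum_j2^{-j}a_j\sigma_{t_j}\le\sum_j2^{-j}\Delta_j .
\end{equation}
If the rule has risk $R<\infty$, Markov's inequality permits $a_j=\sqrt j$ and $\Delta_j^2=2^{k+2}R/\bar\Phi(\sqrt j)$. Since $\bar\Phi(\sqrt j)\ge e^{-j/2}/(2\sqrt{2\pi j})$ and $e^{1/4}<2$, the right side of \eqref{eq:telescope} is at most $M\sqrt R$. Summing over $t_1$ gives
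\[
 \frac{\Psi_k}{2\sqrt k}\le\sum_{s=1}^K2^{-\lceil s/k\rceil}\lceil s/k\rceil^{1/2}\sigma_s\le M\sqrt R .
\]

We record a further consequence. On the progression ending at $K$, the choice $a_j=1$ and $\Delta_j=2^{-\lceil K/k\rceil}\sigma_K$ violates \eqref{eq:telescope}. So every monotone rule has a $\theta\in\Theta_k$ for which
\begin{equation}\label{eq:tail-mon}
 \Prob_\theta\big(|e_1|>2^{-\lceil K/k\rceil}\sigma_K\big)\ge2^{-k-1}\bar\Phi(1).
\end{equation}

\paragraph{Part (c).}
Zero thresholds give risk $\sum_s\sigma_s^2\le M\chi^{2K}$. For the lower bound, put $a=2/(\chi-1)$ and $L=a\chi^K$. We show that every threshold rule has a $\theta\in\Theta_1$ for which
\begin{equation}\label{eq:tail-thr}
 \Prob_\theta(|e_1|>L)\ge1/M .
\end{equation}
By Markov's inequality, $F_t=\{\sum_{s\le t}|\xi_s|\le a\chi^t\}$ has probability at least $1/2$ for $0\le t\le K$. Let $\tau$ be the largest threshold in target units, and let $t$ be the first stage attaining it.

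If $\tau=\infty$, then $e_t=-\theta_t$ and the upstream functions $h_s$ are bounded. Taking $\theta_t$ large proves \eqref{eq:tail-thr}.

If $\tau\le L$, take $\theta=0$. The event $\{\xi_K>L+a\chi^{K-1}\}\cap F_{K-1}$ has probability at least $\bar\Phi(a\chi+a)/2$. On it every $x_s$ exceeds $L$, so every stage selects the wide model and $e_1>L$.

If $L<\tau<\infty$, take $\theta_t=-\tau$ and all other coordinates zero. The variable $Z=e_{t+1}+\xi_t$ is symmetric because the rule is odd, and $|Z|\le\sum_s|\xi_s|$. Hence $\Prob(0\le Z\le L)\ge1/4$. On this event stage $t$ selects the narrow model and $e_t=\tau>L$, which suffices if $t=1$. If $t>1$, intersect with the independent event $\{\xi_{t-1}>a\chi^{t-2}\}\cap F_{t-2}$, whose probability is at least $\bar\Phi(a)/2$. Every upstream $x_s$ then exceeds $\tau$, and $e_1>\tau>L$. \qed

\subsection*{S5. Proof of Theorem~\ref{thm:general}}
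\paragraph{Upper bounds.}
For any $c>r$, there is a norm $|\cdot|$ in which $C$ has operator norm at most $c$. Use \eqref{eq:soft} with $c_s=c$ and $\lambda_u=M_0\sqrt u\,\sigma_u$. By Gaussian tail bounds, $M_0$ can be chosen so that $(|z_u|-M_0\sqrt u)_+$ has $L_q$ norm at most $M2^{-u}$. Proposition~\ref{prop:soft} and equivalence of norms give
\[
 (\E\|e_t\|^q)^{1/q}\le M\sum_{u=t}^K\sqrt u\,(c2^{-1/k})^{u-t}.
\]
Choosing $c<2^{1/k}$ proves (a), and letting $c\downarrow r$ proves the upper bound in (b). For (c), a correct specification with at most $2k$ wide stages has stage-$t$ error $\sum_{j<l}C^jz_{t+j}$ for some $l\le2k$. Proposition~\ref{prop:compare} therefore gives $\|e_t\|\le4\sum_{j<2k,\,t+j\le K}\|C^jz_{t+j}\|$.

\paragraph{Preliminaries for the lower bound.}
Fix a rule with $\rho=\max_t\sup_{\Theta_k}(\E\|e_t\|^q)^{1/q}<\infty$. Stage $K$ estimates an unrestricted normal mean, so $\rho\ge1$. Fix $0<\epsilon<1/(3k)$. Constants may now depend on $\epsilon$, but not on the rule. We use two elementary facts.

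First, for any measurable set $F$ and any vector $v$, the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio gives
\begin{equation}\label{eq:shift}
 \Prob\{(z_s+v,U_s)\in F\}\ge e^{-\|v\|^2}\,\Prob\{(z_s,U_s)\in F\}^2 .
\end{equation}
Second, a subset of a ball of radius $L\ge\epsilon$ is covered by at most $(3L/\epsilon)^d$ balls of radius $\epsilon$ centred at points of that subset. We call this the covering bound.

Define $\eta_s(y)=g_s(y+z_s,U_s)-y$, so that
\begin{equation}\label{eq:eta}
 e_s=Ce_{s+1}+\eta_s(\theta_s+Ce_{s+1}).
\end{equation}

\paragraph{Step 1: a uniform moment bound.}
Fix $s$ and $y$, and put $L=2(1+\|C\|)\rho$. Draw $\theta_s\sim N(y,L^2I_d)$ independently of everything else, and set the other blocks to zero. Then $x_s-y$ is the sum of an $N(0,(1+L^2)I_d)$ vector and the independent vector $Ce_{s+1}$. The latter has norm at most $L$ with probability at least $1/2$.

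For $\|v\|\le L$ we have $\|x-v\|^2/\{2(1+L^2)\}\le\|x\|^2/2+1$. The density of $x_s-y$ is therefore at least $(2e)^{-1}(1+L^2)^{-d/2}$ times the standard normal density. Also $\|g_s(x_s,U_s)-y\|\le\|e_s\|+\|\theta_s-y\|$, and the right side has $L_q$ norm at most $M\rho$. It follows that
\[
 \sup_{s,y}\big(\E\|\eta_s(y)\|^q\big)^{1/q}\le G:=M\rho^{1+d/q},
\]
where we may assume $G\ge1$.

\paragraph{Step 2: capacity must match the noise.}
Fix a unit vector $u$ and put $u_s=(C^{\mathsf T})^{s-1}u$. By Step 1, the supremum and infimum over $y$ of $\E\ip{u_s}{\eta_s(y)}$ are finite. Write them as $\mu_s+\beta_s$ and $\mu_s-\beta_s$, and put $m_t=\sum_{s\le t}\mu_s$ and $B_t=\sum_{s\le t}\beta_s$. Let $\mathcal F_s$ be generated by $(z_j,U_j)_{j\ge s}$. Iterating \eqref{eq:eta} gives, for $0\le t\le K$,
\begin{equation}\label{eq:conditional}
 \big|\E(\ip u{e_1}\mid\mathcal F_{t+1})-\ip{u_{t+1}}{e_{t+1}}-m_t\big|\le B_t .
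\end{equation}

Suppose $u_t\ne0$. Take $\theta=0$ and replace $z_t$ by $z_t\pm v$, where $v=u_t/\|u_t\|$. Then $e_t=Ce_{t+1}\pm v+\eta_t(Ce_{t+1}\pm v)$. The two means of $\ip u{e_1}$ thus lie within $B_t$ of $\E\ip{u_{t+1}}{e_{t+1}}+m_t\pm\|u_t\|$. By the Cauchy--Schwarz inequality, each has absolute value at most $\sqrt e\,\rho$. Hence, for every $t$,
\begin{equation}\label{eq:need}
 \|u_t\|\le B_t+2\rho .
\end{equation}

\paragraph{Step 3: capacity at most doubles.}
Fix $t$, put $s_0=\max(1,t-k+1)$, and take $\theta_s=0$ outside $[s_0,t]$. By Markov's inequality and the covering bound, some point $\ell_{t+1}$ satisfies $\Prob(\|e_{t+1}-\ell_{t+1}\|\le\epsilon)\ge\rho^{-d}/M$.

For $s_0\le s\le t$, choose $y_s$ with $\E\ip{u_s}{\eta_s(y_s)}\ge\mu_s+\beta_s-\epsilon\|u_s\|$. Cantelli's inequality gives
\[
 \Prob\big\{\ip{u_s}{\eta_s(y_s)}\ge\mu_s+\beta_s-2\epsilon\|u_s\|\big\}\ge\frac{\epsilon^2}{2G^2},
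\]
and Markov's inequality gives $\Prob\{\|\eta_s(y_s)\|>2G^2/\epsilon\}\le\epsilon^2/(4G^2)$. By the covering bound, there is a point $\zeta_s$ with
\[
 \ip{u_s}{\zeta_s}\ge\mu_s+\beta_s-2\epsilon\|u_s\|,\qquad
 \Prob\{\|\eta_s(y_s)-\zeta_s\|\le\epsilon\}\ge G^{-2(d+1)}/M .
\]

Define downwards $\theta_s=y_s-C\ell_{s+1}$ and $\ell_s=C\ell_{s+1}+\zeta_s$. This gives a nonrandom $\theta\in\Theta_k$, under which
\[
 e_s-\ell_s=g_s\{y_s+C(e_{s+1}-\ell_{s+1})+z_s,\,U_s\}-y_s-\zeta_s .
\]
On $\{\|e_{s+1}-\ell_{s+1}\|\le\epsilon\}$, \eqref{eq:shift} shows that $\Prob(\|e_s-\ell_s\|\le\epsilon\mid\mathcal F_{s+1})\ge G^{-4(d+1)}/M$. So the event $F=\{\|e_{s_0}-\ell_{s_0}\|\le\epsilon\}\in\mathcal F_{s_0}$ has
\[
 \Prob(F)\ge\rho^{-d}G^{-4k(d+1)}/M\ge\rho^{-q\kappa_q}/M .
\]
H\"older's inequality gives $|\E(\ip u{e_1}\mid F)|\le\rho\,\Prob(F)^{-1/q}\le M\rho^{1+\kappa_q}$.

On the other hand, $\ip{u_{s_0}}{\ell_{s_0}}=\ip{u_{t+1}}{\ell_{t+1}}+\sum_{s=s_0}^t\ip{u_s}{\zeta_s}$. Applying \eqref{eq:conditional} at $s_0-1$ yields
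\[
 \E(\ip u{e_1}\mid F)\ge\ip{u_{t+1}}{\ell_{t+1}}+m_t+\Big\{B_t-2B_{t-k}-3\epsilon\sum_{s=s_0}^t\|u_s\|\Big\}.
\]
Repeat the construction with infima in place of suprema and the same $\ell_{t+1}$. This gives the reverse inequality, for another parameter and event, with the sign of the braced term changed. The braced term is therefore at most $M\rho^{1+\kappa_q}$. Using \eqref{eq:need} to bound $\|u_s\|$, we obtain
\[
 (1-3k\epsilon)B_t\le2B_{t-k}+M\rho^{1+\kappa_q}.
\]

\paragraph{Conclusion.}
Put $\Lambda=2/(1-3k\epsilon)$. Iteration gives $B_K\le M\rho^{1+\kappa_q}\Lambda^{K/k}$. Apply \eqref{eq:need} at $t=K$ and maximise over $u$ to get
\begin{equation}\label{eq:final}
 r^{K-1}\le\|C^{K-1}\|\le M\rho^{1+\kappa_q}\Lambda^{K/k}.
\end{equation}
Take $K$th roots, let $K\to\infty$, and then let $\epsilon\downarrow0$. \qed

\subsection*{S6. Proof of Theorem~\ref{thm:trial}}
Let $\bar\varepsilon_s(a)$ be the mean of $\varepsilon_s$ among participants with $A_s=a$, and let $\xi_s=n_s^{-1}\sum_iX_iI_{si}\varepsilon_{si}$. These variables are independent, with variances $m/n$ and $m^s/n$. The stage-$s$ pseudo-outcome is $Q_s^*+\varepsilon_s+(\widehat V_{s+1}-V_{s+1}^*)$.

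\paragraph{Part (a).}
Consider any $S$ with $|S|\le2k$ that contains every stage with $\gamma_s\ne0$. For its fit, put
\[
 \alpha_s=\max_a|\widehat\mu_s(a)-\mu_s(a)|,\qquad f_s=|\widehat\gamma_s-\gamma_s|,\qquad \bar\alpha_s=\max_{j\ge s}\alpha_j,
\]
all zero at $s=K+1$. Maximisation over treatments gives $|\widehat V_{s+1}-V_{s+1}^*|\le\alpha_{s+1}+f_{s+1}I_s$. The mean of $I_s$ in any stage-$s$ arm is at most $m^{1-s}$, so
\[
 \alpha_s\le\alpha_{s+1}+m^{1-s}f_{s+1}+\max_a|\bar\varepsilon_s(a)| .
\]
For $s\in S$ we have $f_s\le f_{s+1}+\alpha_{s+1}+|\xi_s|$, and otherwise $f_s=0$. Hence $f_s\le2k\bar\alpha_{s+1}+W_s$, where $W_s=\sum_{j=s}^{(s+2k-1)\wedge K}|\xi_j|$. Substituting,
\[
 \bar\alpha_s\le(1+2km^{1-s})\bar\alpha_{s+1}+m^{1-s}W_{s+1}+\max_a|\bar\varepsilon_s(a)| .
\]
As $\sum_sm^{1-s}\le2$, it follows that
\[
 \bar\alpha_1\le Z:=e^{4k}\sum_{s=1}^K\Big\{m^{1-s}W_{s+1}+\max_a|\bar\varepsilon_s(a)|\Big\}.
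\]
Now $(\E W_s^2)^{1/2}\le2km^{k+s/2}/\sqrt n$ and $\E\max_a\bar\varepsilon_s(a)^2\le m^2/n$, so $(\E Z^2)^{1/2}\le MK/\sqrt n$. Finally,
\[
 \|\widehat Q_t^S-Q_t^*\|_t\le\alpha_t+m^{-t/2}f_t\le(2k+1)Z+m^{-t/2}W_t .
\]
The right side does not depend on $S$, so Proposition~\ref{prop:compare} gives the risk bound. The regret is at most $2\E\|\widehat Q_1-Q_1^*\|_\infty\le2\sqrt{2m}\,\E\|\widehat Q_1-Q_1^*\|_1$.

\paragraph{Reduction to the Gaussian recursion.}
Fix $\theta\in\Theta_k$. Set $\gamma_s=\theta_s/\sqrt{n_s}$ and, for $s\ge2$, $\mu_s(a)=\Gamma1\{a=1\}$. Suppose treatment 1 maximises both $Q_{s+1}^*$ and $\widehat Q_{s+1}$ at every history. Then
\[
 \widehat V_{s+1}-V_{s+1}^*=\widehat\mu_{s+1}(1)-\mu_{s+1}(1)+(\widehat\gamma_{s+1}-\gamma_{s+1})XI_s ,
\]
which lies in the stage-$s$ wide span. With $e_s=\sqrt{n_s}(\widehat\gamma_s-\gamma_s)$ and $z_s=\sqrt{n_s}\,\xi_s$, we obtain $x_s=\theta_s+\sqrt m\,e_{s+1}+z_s$. Moreover, $U_s$ is the projection of $\varepsilon_s$ orthogonal to the wide span, so it is independent of $z_s$ and of the other stages. This is \eqref{eq:error} with $C_s=\sqrt m$ and independent randomisation.

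The errors produced by these linear formulae, including those of the main effects, are finite and do not depend on $\Gamma$. By backward induction, for each realisation of the noise they equal the actual errors once $\Gamma$ is large enough. Since $n\|\widehat Q_t-Q_t^*\|_t^2\ge e_t^2$, Fatou's lemma shows that $\sup n\cR_{t,n}$ is at least the stage-$t$ risk at $\theta$ in the Gaussian recursion.

The risk bounds in (b) and (c) now follow from Theorem~\ref{thm:scalar}, using $\Psi_k^2\ge K4^{-K/k}m^{K-1}$. Part (d) follows from \eqref{eq:final} with $q=2$, $r=\sqrt m$ and $\epsilon$ small enough that $\Lambda<m^{k/2}$.

Only the divergence of $\sqrt n\,\Gamma$ is used here. If $K$ is fixed and the maps $g_s(x_s)$ do not depend on $n$, the same lower bounds hold for $\sup_\theta\liminf_n n\cR_{t,n}$ with $\Gamma=1$ and $\gamma_s=O(n^{-1/2})$.

\paragraph{Regret.}
By \eqref{eq:tail-thr} or \eqref{eq:tail-mon}, there are $\theta\in\Theta_k$ and $x\in\{-1,1\}$ such that $\Prob_\theta(xe_1>\Delta)\ge1/M$ in the Gaussian recursion. Here $\Delta=m^{K/2}/M$ for a threshold rule and $\Delta=(m4^{-1/k})^{K/2}/M$ for a monotone rule.

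Put $\Delta'=\Delta\sqrt{m/n}$. Choose $\mu_1(1)=-x\gamma_1-\Delta'$ and $\mu_1(a)=0$ for $a\ne1$, which does not affect $e_1$. When $X=x$, treatment 1 is then worse than every other treatment by $\Delta'$. For large $\Gamma$ and $a\ne1$,
\[
 \widehat Q_1(x,1)-\widehat Q_1(x,a)=\sqrt{m/n}\,(xe_1-\Delta)+\bar\varepsilon_1(1)-\bar\varepsilon_1(a).
\]
With probability $1/m$, and independently of $e_1$, $\bar\varepsilon_1(1)$ is the largest arm mean. So treatment 1 is recommended at $X=x$ with probability at least $1/M$ in the limit $\Gamma\to\infty$. This gives $\sup\Reg_n\ge\Delta'/M$ and completes (b) and (c). \qed

\end{document}
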